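# One backbone for every loss: 1-Lipschitz networks without the curse of dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of 1-Lipschitz classifiers describes the best function for each loss, but its guarantees are exponential in the input dimension $n$. We remove this dependence when the input density with respect to the Gaussian is bounded in $L^2$. The labels are arbitrary. First, we prove that every such task is, up to a small Wasserstein error, a task of bounded dimension placed on a random affine subspace. A 1-Lipschitz encoder performs the reduction and can be learned in polynomial time. Then, we deduce polynomial-time approximation schemes for the best 1-Lipschitz classifier under any Lipschitz loss, convex or not, and for the distances $\mathcal W_1$ and $\mathcal W_2$. Finally, we show that orthogonal GroupSort networks of size $n^{O(\log n)}$ reach the same optimum and can be found in that time.

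## 1 Introduction

Béthune et al. [1] showed that the behaviour of a 1-Lipschitz classifier is governed by its loss. The temperature or margin sets the balance between accuracy, robustness and generalization, and the linear loss yields the Wasserstein potential. Their analysis concerns the minimizer over *all* 1-Lipschitz functions.

It is not clear that this minimizer can be reached in high dimension. The VC dimension in [1, Proposition 6] is exponential in $n$, and the sample size needed at a given temperature is left open there. The certified error is not convex, so it may be hard to minimize even with enough data. And the orthogonal networks used in practice might need exponential size to express the solution. We remove the three obstacles under one assumption on the inputs.

**First, in Section 3** we prove that a bounded number of nonlinear features retains everything that a 1-Lipschitz classifier can use. The features do not depend on the loss.

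**Then, in Section 4** we learn a near-optimal classifier in polynomial time, for any fixed number of classes and any Lipschitz loss. At temperature $\tau$ the cost is $n^{\widetilde\Theta(\tau^2)}$.

**Finally, in Section 5** we turn this classifier into an orthogonal network of quasi-polynomial size.

## 2 Notations and setting

A *task* is the law of a pair $(X,Y)$ in $\mathbb R^n\times\{1,\dots,K\}$, with $n,K\ge2$. We write $\gamma$ for the standard Gaussian measure and $\|\cdot\|_{L^q}$ for the norms it induces. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and $\|\cdot\|_{\rm op}$ is the spectral norm.

**Definition 1 (Dominated task).** A task is *$B$-dominated* if $X$ has a density $r$ with respect to $\gamma$ and $\|r\|_{L^2}\le B$.

Examples include Gaussian inputs, a Gaussian conditioned on any set of measure at least $B^{-2}$, and any random signal of norm at most $\sqrt{2\log B}$ plus independent standard Gaussian noise.

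For two tasks with the same class weights $\pi_y$ and class distributions $P_y,P_y'$, we use the distance
$$\mathcal W=\Big(\sum_y\pi_y\mathcal W_2(P_y,P'_y)^2\Big)^{1/2}.$$

**Definition 2 (Orthogonal network).** An *orthogonal network* pads its input with zeros, alternates affine layers with square orthogonal matrices and GroupSort2 activations, and outputs its first coordinates. GroupSort2 sorts each consecutive pair of coordinates [2]. The *size* is the width times the depth.

**Losses.** The logit space $\mathbb R^K$ carries either the Euclidean norm or the sup norm. A loss $\ell$ is *$\tau$-Lipschitz* if each $\ell(\cdot,y)$ is. The risk is $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$. We denote by $\mathrm{Lip}_1^R$ the 1-Lipschitz maps from $\mathbb R^n$ to the logit ball of radius $R$.

Algorithms use real arithmetic, integer parts, Gaussian sampling, and singular value decompositions (SVD) at polynomial cost. All parameters except $n$ are fixed, and objects that depend only on them are built into the algorithm. The proofs are in the appendix.

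## 3 1-Lipschitz classifiers need only a few features

### 3.1 Reduction to bounded dimension

**Theorem 1. Dimension reduction.** *Fix $K$, $B$ and $\delta\in(0,\frac12)$. There are an integer $k=O(\delta^{-2}\log(KB)\log(KB/\delta))$ and a constant $C=C(K,B,\delta)$ with the following property. From $Cn^k$ samples of a $B$-dominated task, in time $Cn^{O(k)}$, one can compute*

- *a 1-Lipschitz encoder $\Psi:\mathbb R^n\to\mathbb R^t$, with $t\le C$ and $\|\Psi\|\le C$,*
- *a sampler for a random affine isometric embedding $S:\mathbb R^t\to\mathbb R^n$,*

*such that, with probability at least $1-\delta$,*
$$\mathcal W\big(\mathrm{Law}(S(\Psi(X)),Y),\ \mathrm{Law}(X,Y)\big)\le\delta. \tag{1}$$
*Here $S$ is independent of $(X,Y)$. Evaluating $\Psi$ and sampling $S$ take time $Cn^{O(k)}$.*

Neither $\Psi$ nor $S$ increases distances. The original and reduced tasks can therefore simulate each other at no cost in the Lipschitz constant.

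**Corollary 1. One encoder serves every loss.** *Assume (1). For every metric space $\mathcal M$, every 1-Lipschitz $g:\mathbb R^n\to\mathcal M$ and every $\tau$-Lipschitz loss on $\mathcal M$, some 1-Lipschitz head $F:\mathbb R^t\to\mathcal M$ satisfies $\mathcal R(F\circ\Psi)\le\mathcal R(g)+\tau\delta$.*

**Example 1.** The encoder cannot be linear. The classes $\mathcal N(0,I)$ and $\mathcal N(0,(1+n^{-1/2})I)$ form a 2-dominated task, and their $\mathcal W_2$ distance tends to $1/2$. A linear contraction to $\mathbb R^t$ reduces it to at most $\sqrt{t/n}$. The useful feature is the radius, and $S$ is then a random radial line.

### 3.2 Understanding the encoder

For a tensor $T$ of order $d$, let $I(T)$ be the associated element of the $d$-th Wiener chaos. The map $I$ is linear, depends only on the symmetrization of $T$, and satisfies $I(v^{\otimes d})(x)=\mathrm{He}_d(\langle v,x\rangle)$ for unit $v$.

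**Definition 3 (Regular frame).** A symmetric tensor of order $d$ is *$\eta$-regular* if its $n^s\times n^{d-s}$ flattening has spectral norm at most $\eta$ for all $1\le s<d$. An *$\eta$-regular frame* is a list $T_1,\dots,T_t$ of such tensors, of orders $1\le d_i\le k$, for which the polynomials $A_i=I(T_i)$ are orthonormal. Its *feature map* is $\Phi=(A_i/\sqrt{d_i})_{i\le t}$.

After slight smoothing, the class densities are close to functions of such a $\Phi$. Although $\Phi$ is nonlinear, it behaves like an orthogonal projection on large balls around most points. The key observation is that the flow
$$\dot x=D\Phi(x)^\top z,\qquad \dot z=-\Phi(x) \tag{2}$$
preserves a Gaussian measure *exactly*. In time $\pi/2$ it replaces the features of $x$ by $z$ while nearly staying in an affine subspace. This gives $S$.

To obtain a globally 1-Lipschitz encoder, let $\Pi_\rho$ be the projection onto the ball of radius $\rho\ge1$. Write $\|D^j\Phi(x)\|_\flat=\sup_{\|w\|=1}\|D^j\Phi(x)[w]\|$, where $w$ fills one input slot. We set
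$$M(x)=\sum_{j=0}^{k-1}\frac{(k\rho^2)^j}{j!}\|D^{j+1}\Phi(x)\|_\flat,\qquad \Psi(x)=\frac{\Pi_\rho\Phi(x)}{(1+1/\rho)\max(1,M(x))}. \tag{3}$$
This map is 1-Lipschitz for every polynomial $\Phi$ of degree at most $k$. Its certificates thus remain valid even if the data violate Definition 1.

## 4 1-Lipschitz classifiers are learnable for every loss

### 4.1 Minimizing the risk

**Theorem 2. Polynomial-time optimal learning.** *Fix $K,B,R$, $\tau\ge1$ and $\delta\in(0,\frac12)$. For every $B$-dominated task and every $\tau$-Lipschitz loss, one can learn a 1-Lipschitz map $f$ such that, with probability at least $1-\delta$,*
$$\mathcal R(f)\le\inf_{g\in\mathrm{Lip}_1^R}\mathcal R(g)+\delta .$$
*The time and sample size are $Cn^{O(k)}$, where $k=O(\tau^2\delta^{-2}\log(KB)\log(KB\tau/\delta))$ and $C$ does not depend on $n$.*

The dependence of the exponent on $\tau$ is optimal up to the logarithm.

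**Proposition 1. The price of temperature.** *There is $c>0$ with the following property. Consider labels $\pm1$, the loss $\log(1+e^{-\tau yf(x)})$, and an integer $1\le k\le c\min(\tau^2,\sqrt n)$. Every learner using at most $\binom nk/100$ samples has, on some task with Gaussian inputs, expected risk at least $1/4$ above that of a 1-Lipschitz function bounded by $1/\tau$.*

### 4.2 Reaching the accuracy/robustness tradeoff

If each logit is 1-Lipschitz, the margin $\mathrm{mg}_f(x,y)=\frac12(f_y(x)-\max_{j\ne y}f_j(x))$ is a certified radius. For an arbitrary classifier $c$, let $\mathrm{Adv}_\epsilon(c)$ be the probability that some $x'$ with $\|x'-X\|<\epsilon$ has $c(x')\ne Y$.

**Corollary 2. Optimal certificates for $K$ classes.** *Fix $K,B,\delta$, a slack $s>0$, and finitely many radii $\epsilon_i\ge0$ and weights $\omega_i\ge0$. For $B$-dominated tasks, one can learn in polynomial time a map $f$ with 1-Lipschitz logits such that, with probability at least $1-\delta$,*
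$$\sum_i\omega_i\,\mathbb P(\mathrm{mg}_f\le\epsilon_i)\le\inf_c\sum_i\omega_i\,\mathrm{Adv}_{\epsilon_i+s}(c)+\delta .$$

At the robust end of the tradeoff, the best mean certificate is a $\mathcal W_1$ distance [1, Property 2]. Theorem 1 computes it, and also $\mathcal W_2$.

**Corollary 3. Wasserstein distances in polynomial time.** *Fix $B,\delta$ and $q\in[1,2]$. If $P_1,P_2$ have densities of norm at most $B$ in $L^2(\gamma)$, then $\mathcal W_q(P_1,P_2)$ can be estimated from samples within $\delta$, with probability at least $1-\delta$, in time polynomial in $n$.*

## 5 Orthogonal networks reach the optimum

The normalization (3) is not a layerwise constraint. It can be replaced by one.

**Theorem 3. Optimal orthogonal networks.** *In Theorem 2 with Euclidean logits, $f$ can be taken to be an orthogonal network of size $n^{C\log n}$, computed in time $n^{C\log n}$, where $C$ does not depend on $n$. The sample bound is unchanged. With the sup norm, each logit can be taken to be such a network.*

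**Corollary 4. Universal approximation at quasi-polynomial size.** *For all $K,\delta$ there is $C$ such that every 1-Lipschitz map $g:\mathbb R^n\to\mathbb R^K$ (Euclidean norms) admits an orthogonal network $f$ of size $n^{C\log n}$ with $\mathbb E_\gamma\|f-g\|\le\delta$.*

The proof writes the slack in the Lipschitz inequality for $\Phi$ as a short sum of products of nonnegative functions. Any such identity can be converted into an orthogonal network.

## 6 Related work

| Object | Cost at fixed accuracy | Result |
|---|---|---|
| Number of features | independent of $n$ | Theorem 1 |
| Samples and time at temperature $\tau$ | $n^{\widetilde\Theta(\tau^2)}$ | Theorem 2, Proposition 1 |
| Optimal $K$-class certificates | polynomial | Corollary 2 |
| $\mathcal W_1$ and $\mathcal W_2$ | polynomial | Corollary 3 |
| Optimal orthogonal network | $n^{O(\log n)}$ | Theorem 3 |

*Table 1: Guarantees for dominated tasks.*

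**Learning in Gaussian space.** Bizeul and Klartag [3] showed that Lipschitz regression has polynomial sample complexity and proved matching entropy bounds. Our estimation step is the same Hermite projection, and Proposition 1 is a classification analogue of their lower bound. The closest algorithmic work is by Lange, Marcussen and Vasilyan, on learning classifiers of small boundary volume [4] and on proper agnostic learning of Lipschitz functions [5]. To our knowledge, these works do not reduce the task to bounded dimension, minimize general nonconvex losses of several logits, or produce layerwise constrained networks.

**Universality** under spectral constraints, left open in [1, 2], was proved by Goujon [6] and by Murari, Furuya and Schönlieb [7], with unrestricted width and depth. Corollary 4 gives quasi-polynomial size for approximation on average.

**Dimension reduction.** Lemma 1 is a variant of the decomposition of De and Servedio [8], and Lemma 2 uses standard contraction estimates [9]. De, Mossel and Neeman [10] used that decomposition to bound the dimension needed for noise stability. Our addition is the metric conclusion, through (2) and (3). The spiked transport model [11] *assumes* that two distributions differ along a few linear directions. Theorem 1 shows that a nonlinear version holds for all dominated tasks.

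**From identities to networks.** Factoring a slack kernel follows Yannakakis [12]. The reusable register in Lemma 7 adapts the catalyst technique of Belovs and Yolcu [13].

## 7 Conclusions

For dominated tasks, the ideal classifiers studied in [1] can be learned in polynomial time and expressed by orthogonal networks of quasi-polynomial size. One backbone serves all losses up to a given Lipschitz constant. The choice of loss affects only a head whose size is independent of $n$.

## 8 Perspectives

The algorithms are not practical. Lemma 1 produces constants of Ackermann type, and in Theorem 3 these enter the exponent. We do not know whether polynomial size suffices for orthogonal networks, or whether Theorem 2 extends to log-concave reference measures.

## A Proofs of Section 3

We use four standard facts. See [9, Chapter 2] for the first three and [14] for the last.

- **(F1)** Chaoses of different orders are orthogonal. For symmetric $T,U$ of order $d$, we have $\mathbb E\,I(T)I(U)=d!\langle T,U\rangle$, $\partial_lI(T)=d\,I(T[e_l])$, and $(\operatorname{tr}D^2-x\cdot\nabla)I(T)=-d\,I(T)$.
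- **(F2)** The product $I(T)I(U)$ is the sum, over all partial matchings between the slots of $T$ and $U$, of $I$ applied to the corresponding contraction.
- **(F3)** A polynomial $h$ of degree $d$ with values in a Euclidean space satisfies $\|h\|_{L^q}\le(q-1)^{d/2}\|h\|_{L^2}$ for $q\ge2$.
- **(F4)** Talagrand's inequality states that $\mathcal W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$. Let $\mu_s$ be the Ornstein–Uhlenbeck evolution of $\mu$, which multiplies the $d$-th chaos of its density by $e^{-sd}$. Then $\mathcal W_2(\mu,\mu_s)^2\le s\,\mathrm{KL}(\mu\|\gamma)$, since its squared speed is at most the rate of entropy decay.

### A.1 Finding a regular frame

Write $\odot$ for the symmetrized tensor product, and $T^\alpha=T_1^{\odot\alpha_1}\odot\dots\odot T_t^{\odot\alpha_t}$. The *weight* of a linear combination is the $\ell_1$ norm of its coefficients.

**Lemma 1.** *Fix $k,m$, $\zeta\in(0,1)$ and a nonincreasing $\beta:\mathbb N\to(0,1]$. There is $N_{\max}$, independent of $n$, with the following property. Given at most $m$ symmetric tensors of norm at most 1 and orders between 1 and $k$, one can compute $N\le N_{\max}$ and a $\beta(N)$-regular frame of size $t\le N$ such that each input is within $\zeta$ of a combination of the $T^\alpha$ of weight at most $N$. The time is a constant times $n^{O(k)}$.*

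*Proof.* We use induction on $k$. For $k=0$, take the empty frame and $N=1$. For $k\ge1$ we use thresholds $1=\eta_0\ge\eta_1\ge\cdots$, fixed at the end of the proof.

Maintain a subspace $\mathcal V$ of order-$k$ tensors, initially zero. Let $R_l$ be the components orthogonal to $\mathcal V$ of the order-$k$ inputs. In stage $a$, as long as some $R_l$ is not $\eta_a$-regular, an SVD gives unit symmetric tensors $u,v$ of lower order with $\langle R_l,u\odot v\rangle>\eta_a$. Add $u\odot v$ to $\mathcal V$.

Each addition lowers $\sum_l\|R_l\|^2$ by at least $\eta_a^2$. The new product has norm at most 1 and lies at distance at least $\eta_a$ from the old subspace. After stage $a$, the space $\mathcal V$ is therefore spanned by at most $m/\eta_a^2$ products. Back substitution writes each vector of its unit ball with weight at most $L_a=(1+1/\eta_a)^{m/\eta_a^2}$.

By Pythagoras, there is $a\le9m/\zeta^2$ such that stage $a+1$ moves every $R_l$ by at most $\zeta/3$. Stop after that stage. Each order-$k$ input is then the sum of three terms:

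- a combination, of weight at most $L_a$, of products found up to stage $a$;
- an error of norm at most $\zeta/3$;
- an $\eta_{a+1}$-regular residual $R_l$.

Put $\psi(N')=\lceil L_aN'^2+m\sqrt{k!}\rceil$. Apply the induction hypothesis to the factors of these products and to the lower-order inputs, with accuracy $\zeta/(9L_a)$ and function $\beta\circ\psi$. It returns a frame and some $N'\le N'_{\max}$. Substituting for the factors changes the first term by at most $\zeta/3$ and gives weight at most $L_aN'^2$.

Next take the singular directions of the family $(R_l)$ whose singular values are at least $\zeta/3$. Divide them by $\sqrt{k!}$ and add them to the frame. They are $(3\sqrt m\,\eta_{a+1}/\zeta)$-regular, and they express each $R_l$ within $\zeta/3$ with weight at most $m\sqrt{k!}$.

The claim follows with $N=\psi(N')$, provided that $\eta_{a+1}\le\zeta\beta(\psi(N'_{\max}))/(3\sqrt m)$. The right side depends on $\eta_a$ but on no later threshold. All thresholds can therefore be fixed recursively in advance. ∎

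### A.2 Geometry of a regular frame

Here $k$ and $t$ are fixed. Limits are taken as $\eta\to0$, **uniformly in $n$ and in the frame**, and implied constants do not depend on $n$. By (F1) and (F3), every moment of $\|D^j\Phi\|$, $j\ge0$, is $O(1)$.

**Lemma 2.** *For an $\eta$-regular frame:*

*(a) $\|I(T^\alpha)-\prod_i\mathrm{He}_{\alpha_i}(A_i)\|_{L^2}=O(\eta)$ whenever $\sum_i\alpha_id_i\le k$;*

*(b) $\|D\Phi D\Phi^\top-I_t\|_{L^2}=O(\eta)$;*

*(c) $\mathbb E\|D^j\Phi\|_\flat^4=O(\eta^2)$ for $j\ge2$.*

*Proof.* The tensors $T_i$ have norm at most 1. Contracting $T_i$ with $T_l$ along $s\ge1$ slots is a product of flattenings, so it has norm at most $\eta$ unless $s=d_i=d_l$. In that case it equals $\mathbf 1_{i=l}/d_i!$.

(a) Expand $A_iI(T^\alpha)$ by (F2), using the unsymmetrized product for $T^\alpha$. The empty matching gives $I(T^{\alpha+e_i})$. Complete matchings with one factor of equal order give $\alpha_iI(T^{\alpha-e_i})$. Every other term contains a contraction of norm at most $\eta$, so it is $O(\eta)$ by Cauchy–Schwarz. This is the Hermite recurrence up to $O(\eta)$. Induction, with Hölder's inequality and (F3), proves (a).

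(b) By (F1) and (F2), $\langle\nabla A_i,\nabla A_l\rangle$ expands in contractions along $s\ge1$ slots. The complete ones contribute $d_i\mathbf 1_{i=l}$, and the others $O(\eta)$.

(c) For $2\le j\le d_i$, let $H(x)$ be the $n\times n^{j-1}$ flattening of $D^jA_i(x)$. The matrix $HH^\top$ expands in contractions of $T_i$ with itself along $s$ slots, where $j-1\le s\le d_i-1$. Hence $\mathbb E\|H\|_{\rm op}^4\le\mathbb E\|HH^\top\|^2=O(\eta^2)$. Summing over $i$ proves (c). ∎

For small $\eta$, part (b) forces $t\le n$. Let $U_x$ be a matrix with orthonormal rows nearest to $D\Phi(x)$, and define the isometric embedding
$$S_x(z)=x+U_x^\top(z-\Phi(x)).$$

**Lemma 3.** *There are random vectors $X_0,X_1,X_2$, each of law $\gamma$, with $X_0$ independent of $X_1$, such that for every $q<\infty$,*
$$\Phi(X_2)-\Phi(X_1)\to0\quad\text{and}\quad X_2-S_{X_0}(\Phi(X_1))\to0\quad\text{in }L^q .$$

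*Proof.* Let $\nu=\mathcal N(0,\operatorname{diag}(1/d_i))$. By (F1), the divergence of the field (2) with respect to $\gamma\otimes\nu$ is
$$\sum_iz_i(\operatorname{tr}D^2-x\cdot\nabla)\Phi_i+\sum_id_iz_i\Phi_i=0 .$$
So the flow preserves $\gamma\otimes\nu$ wherever it is defined. The expected length of a trajectory, up to time $\pi/2$ or blow-up, is then at most $\pi/2$ times the mean norm of the field. This is finite, so almost surely there is no blow-up.

Let $\Theta(x,z)$ be the first component of the flow at time $\pi/2$. For $(X,Z)\sim\gamma\otimes\nu$, the vector $\Theta(X,Z)$ has law $\gamma$. Invariance and Minkowski's inequality also show that all moments of $\|\Theta(X,Z)-X\|$ are $O(1)$.

Compare (2) with the 1-Lipschitz affine field $(x,z)\mapsto(U_X^\top z,\,-\Phi(X)-U_X(x-X))$. Its trajectory from $(X,Z)$ is
$$x(s)=S_X(\Phi(X)\cos s+Z\sin s),\qquad z(s)=Z\cos s-\Phi(X)\sin s .$$
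For every fixed $\Lambda$, Taylor's formula and Lemma 2 give
$$\sup_{\|v\|\le3\Lambda+1}\|D\Phi(X+v)-U_X\|_{\rm op}\to0\quad\text{in probability}.$$
On the event $\|\Phi(X)\|,\|Z\|\le\Lambda$, the two fields thus differ by $o(1)$ on the unit neighbourhood of this trajectory. Apply Grönwall's inequality, then let $\Lambda\to\infty$. We obtain
$$\Theta(X,Z)-S_X(Z)\to0,\qquad \Phi(\Theta(X,Z))-Z\to0$$
in probability, and hence in $L^q$ by the moment bounds.

Now take $X_0,\hat X,Z$ independent, of laws $\gamma,\gamma,\nu$. The vectors $X_1=\Theta(\hat X,Z)$ and $X_2=\Theta(X_0,Z)$ have the required properties. ∎

**Lemma 4.** *The map $\Psi$ in (3) is 1-Lipschitz for every polynomial $\Phi$ of degree at most $k$. For an $\eta$-regular frame and fixed $\rho$, we have $\|\Psi-\Phi\|_{L^4}\le O(1/\rho)+o(1)$.*

*Proof.* Put $m_j(x)=\|D^{j+1}\Phi(x)\|_\flat$. Taylor's formula gives $m_j(x+v)\le\sum_im_{j+i}(x)\|v\|^i/i!$. Therefore
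$$M(x+v)\le\sum_lm_l(x)\frac{(k\rho^2+\|v\|)^l}{l!}\le e^{\|v\|/\rho^2}M(x).$$
It follows that $1/\max(1,M)$ is $\rho^{-2}$-Lipschitz. Since $\|D\Phi\|_{\rm op}\le M$, the Jacobian of $\Pi_\rho\Phi/\max(1,M)$ has norm at most $1+1/\rho$ almost everywhere. This proves the first claim.

For the second, $M\to1$ in probability by Lemma 2, and $\|\Pi_\rho\Phi-\Phi\|\le\|\Phi\|^2/\rho$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *If $a,b\ge0$ have the same Gaussian integral, then $a\gamma$ can be transported to $b\gamma$ at quadratic cost at most $6\|a-b\|_{L^2}$.*

*Proof.* Put $\zeta=\|a-b\|_{L^2}$ and leave the common mass in place. The two remainders have equal mass $m$. After normalization, each has relative entropy at most $2\log(\zeta/m)$, by Jensen's inequality. Transporting through $\gamma$ and using (F4) costs at most $16m\log(\zeta/m)\le16\zeta/e$. ∎

*Proof of Theorem 1.* Set
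$$s=\frac{\delta^2}{32\log(KB)},\qquad\zeta=\frac{\delta^2}{700K},\qquad k=\Big\lceil\frac{\log(B/\zeta)}s\Big\rceil .$$

**Smoothing.** Let $r_y$ be the density of $\pi_yP_y$, and let $\tilde r_y$ be its Ornstein–Uhlenbeck evolution at time $s$. We have
$$\sum_y\pi_y\mathrm{KL}(P_y\|\gamma)\le2\log B+\log K.$$
By (F4), the smoothed task is within $\delta/4$ of the original one.

**Estimation.** Let $h_\alpha$ be the orthonormal Hermite polynomials. From $p$ samples, form
$$\hat r_y=\sum_{|\alpha|\le k}e^{-s|\alpha|}\Big(\frac1p\sum_{i=1}^p\mathbf 1_{y_i=y}h_\alpha(x_i)\Big)h_\alpha .$$
The truncation error is at most $Be^{-sk}\le\zeta$. By (F3), $\mathbb E\,h_\alpha(X)^2\le B3^k$, so the total variance is at most $B(3n+3)^k/p$. Take $p=\lceil B(3n+3)^k/(\delta\zeta^2)\rceil$. With probability at least $1-\delta$, we then have $\|\hat r_y-\tilde r_y\|_{L^2}\le2\zeta$ for all $y$. We work on this event.

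**Choice of the frame.** The symmetric tensors of the nonconstant chaos components of $\hat r_y$ have norm at most $2B$. (If they do not, the algorithm returns a constant encoder.) Divide them by $2B$ and apply Lemma 1 with accuracy $\zeta/(2Bk\sqrt{k!})$ and a function $\beta$ specified below.

By Lemma 2(a), there are polynomials $H_y$ of degree at most $k$, with coefficients bounded in terms of $N,k,B$, such that
$$\|\tilde r_y-H_y\circ\Phi\|_{L^2}\le3\zeta+o(1).$$
Lemma 3 gives $H_y(\Phi(X_1))-H_y(\Phi(X_2))\to0$ in $L^2$. For fixed $N$, these limits and those of Lemmas 3 and 4 are uniform over frames of size at most $N$ and over the coefficients. We can thus choose in advance first $\rho=\rho(N)$ large, then $\beta(N)$ small and nonincreasing, so that
$$\|\tilde r_y(X_1)-\tilde r_y(X_2)\|_{L^2}\le7\zeta,\qquad \|X_2-S_{X_0}(\Psi(X_1))\|_{L^4}\le\frac{\delta}{4\sqrt B}. \tag{4}$$
The algorithm returns $\Psi$ and $S=S_{X_0}$, with $X_0\sim\gamma$.

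**Coupling.** Introduce a label by giving the outcome $(X_0,X_1,X_2,y)$ the weight $\tilde r_y(X_1)$. Under the new probability, $(X_1,Y)$ follows the smoothed task, and $X_0$ is still Gaussian and independent of it. By Cauchy–Schwarz and (4), the laws of $(S(\Psi(X_1)),Y)$ and $(X_2,Y)$ are within $\delta/4$.

The pair $(X_2,Y)$ has densities $r'_y(x)=\mathbb E[\tilde r_y(X_1)\mid X_2=x]$, where the expectation refers to the original probability. By (4), $\|r'_y-\tilde r_y\|_{L^2}\le7\zeta$. Lemma 5 places this pair within $\sqrt{42K\zeta}\le\delta/4$ of the smoothed task.

So (1) holds for the smoothed task with $\delta/2$ in place of $\delta$. Since $S\circ\Psi$ is 1-Lipschitz, returning to the original task costs at most $\delta/4$ on each side. ∎

*Proof of Corollary 1.* By (1), $\mathbb E_S\,\mathcal R(g\circ S\circ\Psi)\le\mathcal R(g)+\tau\delta$. Take $F=g\circ S$ for a value of $S$ that does at least as well as the average. ∎

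## B Proofs of Section 4

*Proof of Theorem 2.* Apply Theorem 1 with accuracy $\delta/(3\tau)$. By Corollary 1, restricting to maps $F\circ\Psi$ costs at most $\delta/3$.

The heads $F$ are 1-Lipschitz maps between two balls whose dimensions and radii are bounded independently of $n$. By Arzelà–Ascoli they have a finite $\delta/(3\tau)$-net. Return the member of the net with least empirical risk on fresh samples. Losses of two heads differ by at most $2\tau R$. By Hoeffding's inequality, a constant number of samples makes this selection cost at most $\delta/3$, with probability at least $1-\delta/2$. ∎

*Proof of Corollary 2.* Use the loss $\sum_i\omega_i\varphi_i(\mathrm{mg}_f)$, where $\varphi_i$ equals 1 below $\epsilon_i$, equals 0 above $\epsilon_i+s$, and is affine in between. It bounds the weighted certified error from above.

Given $c$, let $g_y(x)=d(x,\{c\ne y\})-d(x,\{c=y\})$, clipped at $R=\max_i\epsilon_i+s$. These signed distances are 1-Lipschitz. If $c=y$ on the open ball of radius $\epsilon_i+s$ around $x$, then $\mathrm{mg}_g(x,y)\ge\epsilon_i+s$. Thus $\mathcal R(g)\le\sum_i\omega_i\mathrm{Adv}_{\epsilon_i+s}(c)$, and Theorem 2 applies. ∎

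*Proof of Corollary 3.* Apply Theorem 1 to the balanced task with classes $P_1,P_2$. Pushing couplings forward by $\Psi$, and by a common $S$, gives
$$\mathcal W_q(P_1,P_2)-2\delta\le\mathcal W_q(\Psi_\#P_1,\Psi_\#P_2)\le\mathcal W_q(P_1,P_2).$$
The middle measures live in a ball of bounded radius and dimension. A constant number of samples and a linear program estimate their distance within $\delta$. Rescaling $\delta$ concludes. ∎

*Proof of Proposition 1.* Let $N=\binom nk$ and $\phi(x)=N^{-1/2}(\prod_{i\in J}x_i)_{|J|=k}$. Draw $\xi\sim\mathcal N(0,I_N)$ and label by $h(x)=\operatorname{sign}\langle\xi,\phi(x)\rangle$.

*A good Lipschitz classifier exists.* Put $a=(1+\tau^{-2})^{-1/2}$ and $X'=a(X+G/\tau)$, with $G\sim\gamma$. The function $g(x)=\tau^{-1}\mathbb E[h(X')\mid X=x]$ is 1-Lipschitz, by Gaussian integration by parts. Direct computation gives
$$\mathbb E\|\phi\|^2=1,\qquad\mathbb E\|\phi\|^4\le(1+2k/n)^k,\qquad\mathbb E\|\phi(X)-\phi(X')\|^2=2(1-a^k)\le k/\tau^2 .$$
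For small $c$, the mean angle between $\phi(X)$ and $\phi(X')$ is therefore at most $\pi/100$. So $\mathbb P(h(X)\ne h(X'))\le0.01$ and $\mathbb E[1-\tau Yg(X)]\le0.02$. The risk of $g$, averaged over $\xi$, is at most $\log(1+e^{-1})+0.02<0.34$.

*No learner finds one.* The $p$ training labels depend only on $\Pi\xi$, where $\Pi$ projects onto the span of the $\phi(x_i)$. Given $\Pi\xi$, the best mean correlation of a prediction with $h(x)$ is
$$\frac2\pi\arcsin\frac{\|\Pi\phi(x)\|}{\|\phi(x)\|}\le\frac{\|\Pi\phi(x)\|}{\|\phi(x)\|}.$$
By sign and permutation symmetry, $\phi/\|\phi\|$ has second moment matrix $I_N/N$. The average correlation is thus at most $\sqrt{p/N}\le0.1$. By concavity of the binary entropy, the expected cross-entropy is at least $0.9\log2>0.62$. ∎

## C Proofs of Section 5

### C.1 From nonnegative kernels to networks

Let $\Omega\subset\mathbb R^n$ be bounded, and let $C$ denote constants independent of $n$. An *atom* is a kernel on $\Omega\times\Omega$ of the form
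$$u(x)\,v(x')\,P(\alpha(x),\alpha'(x')),$$
where:

- $u,v$ take values in $[0,1]$, and $\alpha,\alpha'$ in $[-n^C,n^C]^C$;
- $P$ is a polynomial of degree at most $C$ with coefficients bounded by $n^C$;
- $P(\alpha(x),\alpha'(x'))\ge0$ whenever $u(x)v(x')>0$.

We write $\mathsf k\preceq\mathsf k'$ if $\mathsf k'-\mathsf k$ is a sum of atoms. This relation is preserved by addition, and by multiplication by a product $u(x)v(x')$ as above.

**Lemma 6.** *For $\xi\in(0,1)$, an atom plus $\xi$ is an explicit sum of $(n/\xi)^{O(1)}$ products $u_j(x)v_j(x')$ with $0\le u_j,v_j\le n^{O(1)}$.*

*Proof.* Cut the ranges of $\alpha,\alpha'$ into cubes of side $h$, and expand $P$ about the centres of each pair of cubes. There are $O(1)$ nonconstant terms $a(x)b(x')$, with $|a|\le\bar a$, $|b|\le\bar b$ and $\bar a\bar b\le hn^{O(1)}$. If the pair meets the support of $uv$, the constant term is at least $-hn^{O(1)}$. Discard the pairs where this bound fails.

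Take $h=\xi n^{-C'}$ with $C'$ large. The identity
$$2(ab+\bar a\bar b)=(\bar a+a)(\bar b+b)+(\bar a-a)(\bar b-b)$$
then decomposes $uv(P+\xi)$ on each remaining pair. Finally add $\xi(1-uv)=\xi(1-u)+\xi u(1-v)$. ∎

**Lemma 7.** *Let $\xi>0$. Suppose that $F:\Omega\to\mathbb R^t$ and $u,v:\Omega\to[0,\Lambda]^D$ satisfy, for all $x,x'\in\Omega$,*
$$\|x-x'\|^2-\|F(x)-F(x')\|^2+\xi=\langle u(x),v(x')\rangle+\langle u(x'),v(x)\rangle .$$
*Then an orthogonal network of size polynomial in $n,t,D,\Lambda,1/\xi$ is within $\sqrt\xi$ of $F$ on $\Omega$.*

*Proof.* Put $a=(u+v)/2$ and $b=(u-v)/2$, so that $|b|\le a$ coordinatewise. Taking $x=x'$ gives $\|a\|^2-\|b\|^2=\langle u,v\rangle=\xi/2$. The hypothesis then says that $(x,a(x))\mapsto(F(x),b(x))$ preserves distances. After padding with zeros, this map extends to an affine isometry $O$ of the ambient space.

Starting from $a_0=0$, iterate
$$(y_s,b_s)=O(x,a_s),\qquad a_{s+1}=|b_s| .$$
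For $x\in\Omega$, the isometry gives $\|y_s-F\|^2+\|b_s-b\|^2=\|a_s-a\|^2$. Since $\langle|b_s|,a\rangle\ge\langle b_s,b\rangle$, we also have $\|a_{s+1}-a\|^2\le\|b_s-b\|^2+\xi/2$. Telescoping over $T=\lceil2D\Lambda^2/\xi\rceil$ rounds yields
$$\Big\|\frac1T\sum_{s<T}y_s-F\Big\|^2\le\frac{\|a\|^2}T+\frac\xi2\le\xi .$$

It remains to implement the iteration. The first layer creates $T$ registers equal to $x/\sqrt T$, which is an isometry. Another register holds $a_s/\sqrt T$. Round $s$ applies $O$, with its bias divided by $\sqrt T$, to that register and the $s$-th copy of the input. The last layer sums the registers $y_s/\sqrt T$ with coefficients $1/\sqrt T$, which uses orthonormal rows.

An absolute value is obtained by rotating $(z,0)$ to $(z,-z)/\sqrt2$, sorting, and rotating to $(|z|,0)$. Every other coordinate is paired with a large bias, so sorting leaves it unchanged on any prescribed bounded set. ∎

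### C.2 The feature map is an orthogonal network

**Proposition 2.** *Fix $k,t$ and $\kappa>0$. There are $\eta>0$ and $C$ such that, given an $\eta$-regular frame, one can compute in time $n^{C\log n}$ an orthogonal network $\Psi'$ which, with probability at least $1-\kappa$, satisfies $\gamma(\|\Psi'-\Phi\|>\kappa)\le\kappa$.*

*Proof.* We choose, in this order, $\rho$ large, $\lambda$ large, $\theta$ small and $\eta$ small. Let $\Omega$ be the set where
$$\|x\|\le\rho\sqrt n,\quad\|D^j\Phi\|\le\rho\ \ (j\ge0),\quad\|D\Phi\|_{\rm op}^2\le1+\theta,\quad\|D^j\Phi\|_\flat\le\theta/2\ \ (j\ge2).$$
By the moment bounds and Lemma 2, we can ensure $\gamma(\Omega)\ge1-\kappa/2$. For $x,x'\in\Omega$, put
$$\Delta=x'-x,\qquad w=\Phi(x')-\Phi(x),\qquad J=D\Phi(x),\qquad e=w-J\Delta .$$

Fix an even $m\ge\max(k,2)$. Let $g$ be uniform on an explicit $2m$-wise independent subset of $\{\pm1\}^n$ of size $n^{O(m)}$ [15]. Put $a=\langle g,\Delta\rangle$ and $\Gamma=\mathbb E_g\,a^{2m}$.

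For $j\le m$, each coefficient of $\mathbb E_g\,a^{2j}$ is between 1 and $(2j-1)!!$ times the corresponding coefficient of $\|\Delta\|^{2j}$. The monomials involved are squares, hence atoms. With $c_m=(2m-1)!!$, this gives
$$\|\Delta\|^{2j}\preceq\mathbb E_g\,a^{2j}\preceq1+\Gamma,\qquad\Gamma\preceq c_m(\mathbb E_g\,a^m)^2 . \tag{5}$$

**Step 1: the Taylor remainder.** Fix $i$ and $2\le j\le k$, and view $T=D^j\Phi_i(x)/j!$ as an $n\times n^{j-1}$ matrix. Let $G$ and $H$ be independent matrices with $L_0$ independent rows, distributed as $g/\sqrt{L_0}$ and $g_2\otimes\dots\otimes g_j/\sqrt{L_0}$ respectively. Here the $g_l$ are independent copies of $g$.

We have $\mathbb E\,G^\top G=I$ and $\mathbb E\,H^\top H=I$. Khintchine's fourth-moment bound, applied once per factor, gives $\mathbb E\|T(H^\top H-I)T^\top\|^2\le3^k\|T\|^4/L_0$. The same bound holds for $G$ with any fixed matrix. Hence $T'=GTH^\top$ satisfies
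$$\mathbb E\|T'\|_{\rm op}^2\le\|T\|_{\rm op}^2+2\sqrt{3^k/L_0}\,\|T\|^2\le\theta^2$$
on $\Omega$, for a large constant $L_0$.

For each $G,H$, the kernel
$$\theta^{-1}\|T'\|_{\rm op}^2+\theta\|G\Delta\|^2\|H\Delta^{\otimes(j-1)}\|^2\mp2\langle G\Delta,T'H\Delta^{\otimes(j-1)}\rangle$$
is nonnegative. It is a polynomial in $T'$, $\|T'\|_{\rm op}$ and a bounded number of projections of $x$ and $x'$, so it is an atom. Averaging over the $n^{O(1)}$ values of $(G,H)$ gives $\pm2T[\Delta^{\otimes j}]\preceq\theta+\theta\|\Delta\|^{2j}$. Summing over $j$ and using (5), we get
$$\pm e_i\preceq V:=k\theta(1+\Gamma).$$

Each of $2\rho\pm w_i$ is a nonnegative function of $x$ plus a nonnegative function of $x'$. The identity
$$(2\rho-w_i)(V+e_i)+(2\rho+w_i)(V-e_i)=4\rho V-2w_ie_i$$
therefore gives $\langle w,e\rangle\preceq2\rho tV$.

The kernel $\|\Delta-J^\top w\|^2$ is a sum of $n$ atoms. The kernel $\|w\|^2+4\theta\rho^2-\|J^\top w\|^2$ is one atom, since it depends only on $JJ^\top$, $\Phi(x)$ and $\Phi(x')$. Adding the two and substituting $J\Delta=w-e$, we obtain
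$$\|w\|^2\preceq\|\Delta\|^2+4\theta\rho^2+4\rho tk\theta(1+\Gamma). \tag{6}$$

**Step 2: a cutoff for distant pairs.** The term $\Gamma$ is large when $x$ and $x'$ are far apart. For $b\ge1$, let $c_b(g)$ be the indicator that $\lfloor\langle g,x\rangle/b\rfloor$ and $\lfloor\langle g,x'\rangle/b\rfloor$ differ by at most 1. It equals 1 if $|a|\le b$, and 0 if $|a|\ge2b$.

Put $\chi_b=\mathbb E_g\,c_b(g)$. Both $\chi_b$ and $1-\chi_b$ are sums of $n^{O(1)}$ nonnegative products, and $1-\chi_b\preceq\|\Delta\|^2/b^2$.

Let $g'$ be an independent copy of $g$, let $a'=\langle g',\Delta\rangle$, and put $\sigma=1/(2c_m)$. Pointwise,
$$\begin{aligned}\tfrac12\big[(1-c_b(g))a'^{2m}+(1-c_b(g'))a^{2m}\big]+(2b)^{2m}&\ge\min(a^{2m},a'^{2m})\\&\ge2\sigma(aa')^m-\sigma^2(a^{2m}+a'^{2m}).\end{aligned}$$
Once the four integer parts are fixed, the difference between the outer expressions is an atom. Averaging and using (5) gives
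$$\chi_b\Gamma\preceq\omega\Gamma+(2b)^{2m},\qquad\omega=1-\frac1{2c_m^2}<1 . \tag{7}$$

Let $\chi=\prod_{l=1}^L\chi_{l\lambda}$ and $\Gamma_l=\Gamma\prod_{l<i\le L}\chi_{i\lambda}$. Multiplying (7), with $b=l\lambda$, by the latter product gives $\Gamma_{l-1}\preceq\omega\Gamma_l+(2l\lambda)^{2m}$. Since $\Gamma\preceq n^{O(1)}$, some $L=O(\log n)$ yields
$$\chi\Gamma\preceq1+\sum_{l\ge1}\omega^{l-1}(2l\lambda)^{2m}=:C_0,\qquad1-\chi\preceq\sum_l(1-\chi_{l\lambda})\preceq\frac{2\|\Delta\|^2}{\lambda^2}. \tag{8}$$
The constant $C_0$ depends only on $m$ and $\lambda$.

**Step 3: assembly.** Multiply (6) by $\chi$, multiply $\|w\|^2\preceq4\rho^2$ by $1-\chi$, and add. By (8),
$$\|w\|^2\preceq(1+8\rho^2/\lambda^2)\|\Delta\|^2+C_1\theta,$$
where $C_1$ depends on neither $\theta$ nor $n$. Each of (5), (6) and (7) uses $n^{O(1)}$ atoms, and each factor $\chi_b$ or $1-\chi_b$ multiplies the count by $n^{O(1)}$. The total is therefore $n^{O(\log n)}$.

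Put $F=\Phi/\sqrt{1+8\rho^2/\lambda^2}$. Apply Lemma 6 to every atom, with total added slack $\theta$, and symmetrize in $x,x'$. This gives the hypothesis of Lemma 7 with $D=n^{O(\log n)}$ and $\xi=(C_1+1)\theta$. For $\lambda$ large and then $\theta$ small, the resulting network is within $\kappa$ of $\Phi$ on $\Omega$.

**Step 4: computing the weights.** The functions $u,v$ are explicit, so only the isometry $O$ of Lemma 7 remains to be found. Draw $p'$ points from $\gamma$ and keep those in $\Omega$. Compute by linear algebra an isometry that is correct on their lifted vectors $(x,(u+v)(x)/2)$. It is then correct on the affine span of these vectors.

By exchangeability, a fresh point lies in $\Omega$ with its lift outside this span with probability at most $(n+D+1)/(p'+1)$. Taking $p'=\lceil2(n+D+1)/\kappa^2\rceil$ and applying Markov's inequality concludes. ∎

### C.3 Proofs of Theorem 3 and Corollary 4

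*Proof of Theorem 3.* Fix a small $\kappa$. In the proof of Theorem 1, increase $\rho(N)$ and decrease $\beta(N)$ so that Proposition 2 applies and $\gamma(\|\Psi-\Phi\|>\kappa)\le\kappa$. Let $f=F\circ\Psi$ be the output of Theorem 2 at accuracy $\delta/2$.

Extend the head $F$ to $\mathbb R^t$ by projecting onto its domain. On a ball containing the unit neighbourhood of the range of $\Psi$, the kernel $\|z-z'\|^2-\|F(z)-F(z')\|^2$ is a single atom. Lemmas 6 and 7 give an orthogonal network $F'$ of constant size within $\kappa$ of $F$ there. For the sup norm, do this for each logit.

Run $F'$ after $\Psi'$, using fresh zero registers. The result is an orthogonal network $f'$ with $\|f'-f\|\le3\kappa$ outside a set of Gaussian measure $O(\kappa)$. The function $\|f'-f\|$ is 2-Lipschitz with median at most $3\kappa$, so its $L^4$ norm is $O(1)$ by Gaussian concentration. Hence $\|f'-f\|_{L^2}=O(\kappa^{1/4})$, and the two risks differ by $O(\tau B\kappa^{1/4})$. For small $\kappa$, this is at most $\delta/2$. ∎

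*Proof of Corollary 4.* Subtract the mean of $g$, which the last bias can restore. The Gaussian Poincaré inequality gives $\mathbb E\|g\|^2\le K$. Projecting $g$ onto the ball of radius $R=K/\delta$ therefore changes it by at most $\delta$ in $L^1$.

Label each input by the point nearest to this projection in a fixed $\delta$-net of the ball, adding unused labels if there are fewer than $K$. Take as loss the distance from the first $K$ logits to that point. This task is 1-dominated, and its optimal risk is at most $\delta$. Theorem 3 gives a network of risk at most $2\delta$, whose first $K$ outputs are within $4\delta$ of $g$ in $L^1$. Rescaling $\delta$ concludes. ∎
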